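# Star forests and the critical exploration rate in coevolutionary networks of reinforcement-learning agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coupled replicator equations of Kianercy and Galstyan, in which $n$ agents learn both whom to play with and how to play. Our classification covers the prisoner's dilemma and coordination games with positive payoffs, and every nondegenerate two-action game in which isolation is sufficiently costly. Without exploration, we prove for every $n$ that all stable rest points are star forests whose linked agents play strict Nash equilibria. At exploration rate $T=\tau/\ln(n-1)$, with $\tau$ generic and $n$ large, we list the stable rest points exactly. They are again star forests, and each star size disappears at an explicit threshold. Finally, for every nondegenerate two-action game, the rate $T_c(n)$ above which the uniform network is globally stable satisfies $T_c(n)\ln n\to\max(v_*,0)$. Here $v_*$ is the largest payoff that a Nash equilibrium gives to its worse-off player.

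## I. Introduction

When agents can change their partners as well as their behavior, the network is itself an outcome of learning. Two basic questions are which networks can persist, and how much exploration is needed to erase all structure.

Kianercy and Galstyan [1] studied these questions for Boltzmann $Q$-learning, using its replicator description [2]. They analyzed three-player games. For $n$ players without exploration, they examined the linearization at a star and at the uniform network, and found in simulations that stable outcomes consist of stars. For three players they also observed a critical exploration rate above which the uniform network is globally stable. They did not exclude other stable topologies or determine the critical rate for general $n$. Their argument against mixed strategies uses a block-triangular Jacobian of zero trace. The triangular form fails when an agent is indifferent only on average over its partners, and zero trace does not exclude imaginary eigenvalues.

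Stars have been obtained rigorously in other reinforcement models, by Skyrms and Pemantle [3], Bonacich and Liggett [4], and Kious and Tarrès [5]. The last work is the closest, since it also requires partners to choose each other. In those star theorems the payoff of a link is fixed, whereas here it depends on actions that are learned at the same time. For $Q$-learning on a fixed graph, Hussain et al. [6] give sufficient exploration rates for global convergence in terms of the payoffs and the adjacency matrix.

Here we prove the star structure for all $n$ (Theorem 1), extend it to an exact classification with exploration (Theorem 2), and find the critical rate with its sharp constant (Theorem 3). No potential function is assumed.

Section II sets up the model and states the main inequality. Sections III and IV treat learning without and with exploration, and Sec. V discusses the scope of the results. Three longer arguments are in the appendices.

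## II. Coevolving Links and Actions

There are $n\ge3$ agents and a fixed nonzero $m\times m$ payoff matrix $A=(a_{ij})$. Agent $x$ selects partner $y\ne x$ with probability $c_{xy}$ and action $i$ with probability $p_x^i$. An unmatched agent earns zero, so $A$ includes the isolation constant $C_I$ of Ref. [1]. Put

$$
w_{xy}=c_{xy}c_{yx},\qquad u_{xy}=\mathbf p_x^{\top}A\mathbf p_y,\qquad r_{xy}=c_{yx}u_{xy},
$$

$$
f_x^i=\sum_yw_{xy}(A\mathbf p_y)_i,\qquad R_x=\sum_yw_{xy}u_{xy}.
$$

The dynamics of Ref. [1] are

$$
\frac{\dot c_{xy}}{c_{xy}}=r_{xy}-R_x+T\sum_zc_{xz}\ln\frac{c_{xz}}{c_{xy}},\qquad
\frac{\dot p_x^i}{p_x^i}=f_x^i-R_x+T\sum_jp_x^j\ln\frac{p_x^j}{p_x^i}. \tag{1}
$$

For $T=0$ they act on the closed product of simplices, and for $T>0$ on its interior. *Stable* means Lyapunov stable. We write $M=\max|a_{ij}|$ and $L=\ln(n-1)$, and use the maximum norm and its operator norm.

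For $T>0$, set $c_{xy}=e^{Q_{xy}/T}/Z_x$ with $Z_x=\sum_ye^{Q_{xy}/T}$, and $p_x^i\propto e^{q_x^i/T}$. After rescaling time, the solutions of (1) are the images of the solutions of

$$
\dot X=\Phi(X)-X,\qquad X=(Q,q),\quad \Phi=(r,f). \tag{2}
$$

Rest points of (1) correspond bijectively to fixed points of $\Phi$. The gradient of each probability has $\ell^1$ norm at most $2/T$ times that probability. Therefore

$$
T\|\nabla r_{xy}\|_1=O(c_{yx}),\qquad T\|\nabla[w_{xy}(A\mathbf p_y)_i]\|_1=O(w_{xy}). \tag{3}
$$

### A. Two-action games

For $m=2$ we write $p_x=p_x^1$ and replace $q,f$ by the differences $q_x=q_x^1-q_x^2$ and $F_x=f_x^1-f_x^2$. Define

$$
a=a_{11}-a_{12}-a_{21}+a_{22},\qquad b=a_{12}-a_{22},\qquad \delta=a_{21}-a_{12},
$$

$$
s_x=ap_x+b,\qquad \kappa_x=s_x+\delta,\qquad \sigma_x=p_x(1-p_x).
$$

Then $F_x=\sum_yw_{xy}s_y$, $\partial u_{xy}/\partial p_x=s_y$ and $\partial u_{xy}/\partial p_y=\kappa_x$.

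The game is *nondegenerate* if $b\neq0$ and $a+b\neq0$. It is then a dominant-action game, a coordination game ($b<0<a+b$), or an anti-coordination game ($a+b<0<b$). In the last two cases there is a mixed Nash equilibrium (NE). If $v$ is its payoff, then

$$
u_{xy}=v+\kappa_xs_y/a. \tag{4}
$$

Let $a_{\min}=\min a_{ij}$. We call a nondegenerate game *rewarding* if it is one of the following:

- a dominant-action game with positive equilibrium payoff;
- a coordination game with $a_{\min}>0$;
- an anti-coordination game with $a_{\min}>\max\{|\delta|+\delta^2/|a|,\ \sqrt{|a\delta|/2}\}$.

Every nondegenerate game becomes rewarding when a large enough constant $C_I$ is added to its entries.

An *equilibrium forest* is a graph on the agents whose components are stars and isolated vertices, together with an action for each non-isolated agent, such that the actions on every edge form a strict NE. All leaves of a star then use the same action. In a star with one edge, either endpoint may be called the center.

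### B. Linearization

Let $J$ be the derivative of $(r,F)$ with respect to $(c,p)$, multiplied on the right by the covariance matrix with blocks $\operatorname{diag}(c_x)-c_xc_x^\top$ and $\sigma_x$. For $T>0$ we have $J=T\,D\Phi$.

At a rest point, $J-TI$ induces the linearization of (1) in the coordinates $\ln c_{xy}$ and $\ln[p_x/(1-p_x)]$, modulo a common shift of each agent's link coordinates. For $T=0$ this holds on the face containing the point in its relative interior. The matrix $J$ annihilates the shifts and the coordinates outside that face. Hence, for all $T\ge0$,

$$
\text{stability}\ \Longrightarrow\ \operatorname{Re}\lambda\le T\ \text{ for every eigenvalue }\lambda\text{ of }J. \tag{5}
$$

The diagonal of $J$ vanishes. For an ordered pair $(x,y)$, abbreviate $\alpha=c_{xy}$, $\beta=c_{yx}$ and $w=\alpha\beta$. The only entries that contribute to $\operatorname{Tr}J^2$ are

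$$
\begin{aligned}
J[Q_{xy},Q_{yx}]&=u_{xy}\beta(1-\beta), & J[q_x,q_y]&=aw\sigma_y,\\
J[Q_{xy},q_x]&=\beta s_y\sigma_x, & J[q_x,Q_{xy}]&=\alpha(\beta s_y-F_x),\\
J[Q_{yx},q_x]&=\alpha\kappa_y\sigma_x, & J[q_x,Q_{yx}]&=w(1-\beta)s_y.
\end{aligned}
$$

The *coordinates of a graph* $G$ are the $q_x$ of its vertices and the $Q_{xy},Q_{yx}$ of its edges. Let $J_G$ be the corresponding principal submatrix, and put $\Theta(G)=\frac12\operatorname{Tr}J_G^2$. Then

$$
\begin{aligned}
\Theta(G)={}&\sum_{\{x,y\}}w\big[u_{xy}u_{yx}(1-\alpha)(1-\beta)+a^2w\sigma_x\sigma_y\big]\\
&+\sum_{(x,y)}\sigma_xws_y\big[\beta s_y-F_x+\alpha(1-\beta)\kappa_y\big],
\end{aligned} \tag{6}
$$

where the sums run over edges and oriented edges. The second sum can be negative. We nevertheless bound $\Theta$ from below by

$$
\Delta(G)=\sum_{\{x,y\}}\big[(1-c_{xy})(1-c_{yx})+\sigma_x+\sigma_y\big],
$$

which vanishes only on star forests with pure actions. Below, $|G|$ is the number of vertices.

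**Lemma 1.** *Fix a rewarding game and $c_0>0$. Let $G$ be a connected graph with at least one edge, with $c_{xy}\ge c_0$ on all oriented edges. Suppose there are numbers $\rho_x$ and $\epsilon\in[0,1]$ such that, for all vertices $x$ and neighbors $y\sim x$,*

$$
|r_{xy}-\rho_x|\le\epsilon,\quad \Big|F_x-\sum_{z\sim x}w_{xz}s_z\Big|\le\epsilon,\quad (1-p_x)F_x\le\epsilon,\quad -p_xF_x\le\epsilon. \tag{7}
$$

*Then $\Theta(G)\ge\theta\Delta(G)-C\epsilon|G|$, where $\theta,C>0$ depend only on $A$ and $c_0$.*

The proof is in Appendix A.

## III. Learning without Exploration

For $T=0$, the *network* of a state is the graph of pairs with $w_{xy}>0$.

**Theorem 1.** *Let $T=0$ and $n\ge3$.*

*(a) In a rewarding game, the network and actions of every stable rest point form an equilibrium forest. Non-isolated agents put all link weight on their neighbors, and $r_{xy}\le R_x$ for all $x\ne y$. If $a_{\min}>0$, at most one agent is isolated.*

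*(b) Conversely, in a rewarding game, consider an equilibrium forest in which non-isolated agents put all link weight on their neighbors. Suppose that no agent is isolated, or that exactly one agent $z$ is isolated and $r_{xz}<R_x$ for all $x\ne z$. This state is a stable rest point, and all nearby trajectories converge.*

*(c) In any nondegenerate game with nonzero entries, a stable rest point near which all trajectories converge is an equilibrium forest.*

Zero trace and volume preservation are standard tools for excluding asymptotic stability of mixed equilibria [7–9], and part (c) follows that method. Part (a) needs Lemma 1, because it must also exclude neutral oscillations.

*Proof.* (a) At a stable rest point, no unused link or action has a positive growth rate. Thus $r_{xy}\le R_x$, with equality when $c_{xy}>0$, and (7) holds on each component with $\epsilon=0$.

By (5) and $\operatorname{Tr}J=0$, all eigenvalues of $J$ are imaginary, so $\operatorname{Tr}J^2\le0$. Every term of (6) has a factor $w$. Hence $\operatorname{Tr}J^2=2\sum_G\Theta(G)$, summed over the components with an edge. Lemma 1 gives $\Delta(G)=0$ for each of them.

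Non-isolated agents therefore play pure actions, and every edge has an endpoint of degree one. So each component is a star. Every leaf plays the unique best reply to the center's action, and the center plays the unique best reply to that. Equilibrium payoffs are positive, so $R_x>0$ for non-isolated $x$. For such $x$, $c_{xy}>0$ implies $r_{xy}>0$ and hence $c_{yx}>0$.

Suppose $a_{\min}>0$ and two agents $z,z'$ are isolated. From $r_{zx}\le R_z=0$ we get $c_{xz}=0$ for all $x$, and likewise $c_{xz'}=0$. Make $c_{zz'}$ and $c_{z'z}$ slightly positive. Then $\dot c_{zz'}=w_{zz'}u_{zz'}(1-c_{zz'})$, and symmetrically for $c_{z'z}$. Both weights tend to 1, contradicting stability.

(b) Let $\zeta$ be the total probability that non-isolated agents give to non-neighbors and to unassigned actions. Each of these has a strictly negative growth rate at the given state. So $\dot\zeta\le-\theta\zeta$ nearby, for some $\theta>0$. The vector field vanishes on the face $\zeta=0$, so its size is $O(\zeta)$. A nearby trajectory therefore has total length $O(\zeta(0))$.

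(c) Work on the face containing the point in its relative interior. The flow preserves volume in logarithmic coordinates, since $\operatorname{Tr}J=0$ everywhere. By stability and Poincaré recurrence, almost every nearby point is recurrent. A recurrent point whose trajectory converges is at rest. Thus the polynomial vector field vanishes on the whole face.

Let $xy$ be an edge. If $x$ mixed its actions, $F_x$ would vanish on the face. But $F_x=s_y\ne0$ at a vertex of the face with $c_{xy}=c_{yx}=1$. So non-isolated agents play pure actions.

If $x$ has a second neighbor $z$, then $c_{yx}u_{xy}=c_{zx}u_{xz}$ on the face. Since $u_{xy}\neq0$ and the right side does not involve $c_y$, the weight $c_{yx}$ is constant on the face. So $y$ has degree one. The best-reply argument of (a) completes the proof. ∎

## IV. Learning with Exploration

In this section, constants depend only on $A$ and a fixed $\tau>0$. For a bounded function on $\mathbb R$, write $\bar g(t)=\int_{-\infty}^te^{t'-t}g(t')\,dt'$. A solution of (2) that is bounded on all of $\mathbb R$ is called *complete*. It satisfies $X=\overline{\Phi(X)}$, and so

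$$
|Q_{xy}|\le M\bar c_{yx}. \tag{8}
$$

**Lemma 2.** *For any number of actions, $n$ large and $T\ge\tau/L$, every complete solution satisfies $\sum_yc_{yx}=O(L)$ and $Z_x\ge(n-1)/2$ at all times. In particular,*

$$
Q_{xy}\le TL/2\ \Longrightarrow\ c_{xy}\le2(n-1)^{-1/2}. \tag{9}
$$

*Proof.* By (8), $\sum_y|Q_{yx}|\le M$ for each $x$. Hence at most $2M/T$ agents $y$ have $\sum_z|Q_{yz}|>T(n-1)$. All others have $Z_y\ge(n-1)/e$ by Jensen's inequality. For fixed $x$, at most $M/T$ agents have $Q_{yx}>T$. Therefore $\sum_yc_{yx}\le e^2+3M/T=O(L)$.

Now (8) gives $\sum_y|Q_{xy}|=O(L)$. Jensen's inequality then gives $Z_x\ge(n-1)e^{-O(L^2/n)}$. ∎

### A. Stable networks

Call an equilibrium forest *$\tau$-admissible* if each of its stars, with center action $i$, leaf action $j$ and $k$ leaves, satisfies

$$
a_{ij}>\tau,\qquad a_{ji}>k\tau .
$$

A quantity is *negligible* if it is $O(n^{-\eta})$ for some $\eta=\eta(A,\tau)>0$. At $T=\tau/L$ it remains negligible after division by a power of $T$.

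**Theorem 2.** *Fix a rewarding game and $\tau>0$ not of the form $a_{ij}/k$ with $k$ a positive integer. For $T=\tau/L$ and $n$ large, the stable rest points of (1) are in bijection with the $\tau$-admissible forests. Each is asymptotically stable. Up to negligible errors, non-isolated agents play their assigned actions and divide their link weight equally among their neighbors. All other link weights are $O(1/n)$.*

The forest without edges gives the uniform network. In the prisoner's dilemma, stars with $k$ leaves disappear at $T\sim a_{22}/(k\ln n)$.

The matrix $J$ is not normal and its dimension grows, so an instability in one component need not obviously survive the coupling to the others. The next lemma, proved in Appendix B, handles this.

**Lemma 3.** *For all $C,\theta>0$ there is $\eta>0$ with the following property. Let $K,E$ be real square matrices of any common size, and let $N\ge1$. Suppose that*

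$$
\|K\|,\|E\|\le C,\quad \operatorname{rank}K\le N,\quad \operatorname{Tr}K=0,\quad \operatorname{Tr}K^2\ge\theta N,\quad \|E^2\|,\|EK\|\le\eta .
$$

*Then $K+E$ has an eigenvalue with real part greater than $\eta$.*

*Proof of Theorem 2.* Choose $\gamma>0$ with $|a_{ij}/k-\tau|\ge2\gamma$ for all $i,j,k$. Put $c_0=\min\{1/2,\tau/(2M)\}$. In Steps 1–4 we consider a fixed point of $\Phi$.

**Step 1: the graph of strong links.** Suppose $c_{yx}<c_0$. Then $Q_{xy}\le\tau/2$, so (9) gives $c_{xy}\le2(n-1)^{-1/2}<c_0$. By symmetry the same bound holds for $c_{yx}$. Hence $|Q_{xy}|,|Q_{yx}|\le T$, and both weights are $O(1/n)$.

Call $xy$ an edge if both weights are at least $c_0$. Degrees are at most $1/c_0$. On edges,

$$
r_{xy}=Q_{xy}=T\ln Z_x+O(T)\ge\tau-O(T). \tag{10}
$$

Also $F_x=T\ln[p_x/(1-p_x)]$. Thus (7) holds with $\epsilon=O(T)$ on each component. From now on, components are understood to have an edge.

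If some $Q_{xy}\ge\tau+\gamma$, the total weight of $x$ on non-neighbors is at most $(n-1)e^{1-(\tau+\gamma)/T}=e^{1-\gamma/T}$, which is negligible. We then call $x$ *saturated*.

**Step 2: components with small $\Delta$.** Call a component $G$ *tight* if $\Delta(G)<\theta_1|G|$, where $\theta_1>0$ is a sufficiently small constant.

If $G$ is not a star, every vertex of degree at least two has a neighbor of degree at least two. By the degree bound, at least $c_0|G|/4$ edges join two such vertices. Each contributes at least $c_0^2$ to $\Delta(G)$. So a tight component is a star, with center $x$ and $k\le1/c_0$ leaves. If $k=1$, take as center the endpoint with the smaller link weight.

Put $\omega_y=1-c_{yx}$ for each leaf $y$. All $\omega_y$ and all $\sigma$'s in the star are as small as we wish, by the choice of $\theta_1$.

The center is then close to a pure action $i$, so $|s_x|$ is bounded away from zero. Since $q_y=w_{xy}s_x+O(1/n)$, each leaf plays the best reply $j$ to $i$, up to a negligible error. In turn the center plays the best reply to $j$, up to a negligible error. Thus $(i,j)$ is a strict NE. Up to negligible errors,

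$$
Q_{xy}=(1-\omega_y)a_{ij},\qquad Q_{yx}=c_{xy}a_{ji}.
$$

By (10) and the choice of $\gamma$, we get $a_{ij}\ge\tau+2\gamma$. As $\omega_y$ is small, the center is saturated. Some leaf has $c_{xy}\le1/k$, so similarly $a_{ji}/k\ge\tau+2\gamma$. The star is therefore admissible, and every leaf with

$$
c_{xy}\ge 1/k-\gamma/(2M) \tag{11}
$$

is saturated. This includes the leaf $y_0$ with the largest $c_{xy}$. Hence, for all leaves,

$$
\ln(c_{xy_0}/c_{xy})=a_{ij}\omega_y/T+\text{negligible}. \tag{12}
$$

In particular $\omega_y=O(T)$. There are now two cases.

- The star is *balanced*: all leaves satisfy (11). Then all $\omega_y$ are negligible, and (12) gives $c_{xy}=1/k$ up to a negligible error.
- The star is *unbalanced*: some leaf violates (11). Then $k\ge2$, and (12) gives $\omega_y\ge\theta_2T$ for that leaf, with a constant $\theta_2>0$.

**Step 3: the structure of $J$.** By (3), $\|J\|=O(1)$, and the rows of non-edges and isolated agents are $O(1/n)$. A row of one component has total size $O(1/n)$ on the coordinates of all other components.

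In a tight star, call $Q_{xy}$, with $x$ the center and $y$ a leaf, a *hub coordinate*. Let $\mathcal N$ retain the entries of $J$ whose column is a hub coordinate and whose row is a non-hub coordinate of the same star. Then $\mathcal N^2=0$.

The absolute entries of a leaf's link covariance block sum to $O(\omega_y)$. The action blocks in the star are negligible, as is the center's link block outside its hub rows and columns. Moreover, a hub payoff $r_{xy}$ does not depend on the center's links. So, on the rows of a tight star,

$$
J=\mathcal N+O(\max_y\omega_y)+\text{negligible}. \tag{13}
$$

**Step 4: stability forces balanced stars.** Suppose some component is not tight. Let $P$ project onto the coordinates of all non-tight components, and let $N$ be its rank. Put $K=PJ$ and $E=(I-P)J$.

We have $\operatorname{Tr}K=0$. Summing over the non-tight components, Lemma 1 and the degree bound give

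$$
\operatorname{Tr}K^2=2\sum_G\Theta(G)+O(N/n)\ge\theta_3N
$$

for a constant $\theta_3>0$ and $n$ large. By (13), $E=\mathcal N+O(T)$. Since $\mathcal N^2=\mathcal NP=0$, both $E^2$ and $EK$ are $O(T)$. Lemma 3 gives an eigenvalue of $J$ with real part greater than $\eta>T$. By (5), the rest point is unstable.

Now suppose all components are tight but some are unbalanced. Let $\Lambda$ be diagonal, with entry 1 on hub coordinates and $\sqrt T$ on all others. Set

$$
\tilde J=T^{-1/2}\Lambda J\Lambda^{-1}.
$$

This transformation leaves $\mathcal N$ unchanged and multiplies every other entry by at most $1/T$. Hence $\|\tilde J\|=O(1)$ by (13).

Let $P$ now project onto the coordinates of the unbalanced stars, with rank $N$. Put $K=P\tilde J$ and $E=(I-P)\tilde J$. Then $E=(I-P)\mathcal N$ up to a negligible error, so $E^2$ and $EK$ are negligible. For an unbalanced star, (6) gives

$$
\Theta(G)=a_{ij}a_{ji}\sum_{y\sim x}w_{xy}(1-c_{xy})\omega_y+\text{negligible}\ge\theta_4T
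$$

with a constant $\theta_4>0$. Thus $\operatorname{Tr}K=0$, and $\operatorname{Tr}K^2=T^{-1}\operatorname{Tr}(PJ)^2$ is at least a positive constant times $N$. By Lemma 3, $J$ has an eigenvalue with real part greater than $\eta\sqrt T>T$. This rest point is also unstable.

**Step 5: existence and uniqueness.** Fix an admissible forest and a center in each star. Let $F_x^0\ne0$ be the value of $F_x$ for a non-isolated agent when actions are as assigned and weights are divided equally among neighbors. Define a box $B$ by the following conditions:

- $|Q_{xy}-a_{ij}|\le T^2$ and $|Q_{yx}-a_{ji}/k|\le\gamma$ for each center $x$ and each of its leaves $y$;
- $|q_x-F_x^0|\le|F_x^0|/2$ for each non-isolated agent;
- all remaining coordinates have absolute value at most $T$.

In $B$, non-edge weights are at most $e^2/(n-1)$. Non-isolated agents are saturated and play their assigned actions up to negligible errors. Centers have weights $1/k+O(T)$. Substituting into $(r,F)$ gives $\Phi(B)\subset B$.

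The estimates of Step 3 hold throughout $B$, so $D\Phi(X)=\mathcal N(X)/T$ up to a negligible error. The zero pattern of $\mathcal N$ gives $\mathcal N(X')\mathcal N(X)=0$ for all $X,X'\in B$. Hence $\Phi\circ\Phi$ has negligible derivative on $B$.

It follows that $\Phi$ has exactly one fixed point in $B$, and that $D\Phi$ has spectral radius less than 1 there. This point is asymptotically stable. Its hub coordinates equal $a_{ij}$ up to negligible errors, which gives the stated weights.

Distinct forests give distinct points. Finally, a rest point whose components are all balanced lies in the box of its forest, for any choice of centers. By Step 4 there are no other stable rest points. ∎

### B. The critical exploration rate

Let $T_c(n)$ be the infimum of all $T_0>0$ such that, for every $T>T_0$, Eq. (1) has a globally asymptotically stable rest point with $c_{xy}=1/(n-1)$. Define

$$
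v_*=\max_{(\mathbf p,\mathbf p')\text{ a NE}}\ \min\{\mathbf p^\top A\mathbf p',\ \mathbf p'^\top A\mathbf p\}.
$$

For dominant-action games, $v_*$ is the equilibrium payoff. For coordination games it is $\max(a_{11},a_{22})$. For anti-coordination games it is $\max\{v,\min(a_{12},a_{21})\}$.

For any number of actions, let $v^\sharp$ be the supremum of the numbers $\theta$ with the following property. There is a nonempty set $S$ of actions such that each $j\in S$ is a best reply, with payoff at least $\theta$, to some distribution on $S$. This is a best-reply set in the sense of Pearce [10], combined with an outside option as in forward induction [11].

**Theorem 3.** *For every nondegenerate two-action game,*

$$
\lim_{n\to\infty}T_c(n)\ln n=\max(v_*,0).
$$

*For every game with any number of actions,*

$$
\limsup_{n\to\infty}T_c(n)\ln n\le\max(v^\sharp,0), \tag{14}
$$

*and $\liminf T_c(n)\ln n\ge\min(a_{ij},a_{ji})$ for every strict NE $(i,j)$. A uniform rest point is locally asymptotically stable as soon as $T\ge C/n$, where $C=C(A)$.*

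*Proof.* The upper bound (14) and the local statement are proved in Appendix C.

For the lower bound, let $(i,j)$ be a strict NE in which every deviation loses at least $2\gamma>0$. Take $0<\tau<\tau'<\min(a_{ij},a_{ji})$ and $T=\tau/L$. Consider the closed convex set on which

- $Q_{12},Q_{21}\ge\tau'$, and all other $|Q_{xy}|\le T$;
- $q_1^i$ and $q_2^j$ exceed the other action values of the same agent by at least $\gamma$.

On this set $c_{12},c_{21},p_1^i,p_2^j=1-o(1)$, and all other link weights are $O(1/n)$. For large $n$, $\Phi$ maps the set into itself, so it is forward invariant under (2). The uniform network is therefore not globally attracting.

For a nondegenerate two-action game, this gives the lower bound $v_*$ unless the game is an anti-coordination game with $v_*=v>0$. In that case take $0<\tau<\tau'<v$, and restrict to the invariant subspace that is symmetric under exchanging agents 1 and 2. Replace the action conditions by $|p_1+b/a|\le\epsilon$, with $\epsilon$ so small that $u_{12}>\tau'$ throughout.

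The vector field points strictly inward on the link boundaries, as before. At $p_1=-b/a\pm\epsilon$ we have $q_1=O(T)$, so $\dot q_1=\pm a\epsilon+o(1)$. This also points inward, because $a<0$. The lower bound follows again.

It remains to show that $v^\sharp\le v_*$ for two actions. Suppose a set $S$ works for some $\theta>v_*$. If $S=\{j\}$, then $(j,j)$ is a NE with payoff at least $\theta$, a contradiction.

If $S=\{1,2\}$, the distributions to which $j$ is a best reply form a closed interval, and the payoff of $j$ is at least $\theta$ at one of its endpoints. That endpoint cannot be an indifference point or the pure action $j$, since either would give a symmetric NE with payoff at least $\theta$. So it is the other pure action. As this holds for both $j$, the pair $(1,2)$ is a NE with both payoffs at least $\theta$, again a contradiction. ∎

## V. Discussion

The results describe how exploration removes structure from a large network. Lemma 2 explains the scale: the $n-1$ possible partners together act as an outside option worth about $T\ln n$. A leaf receives only a fraction $1/k$ of its center's attention, so large stars are the first to lose against this option.

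When $v_*>0$, local and global stability of the uniform network occur on different scales. It is locally stable for $T\ge C/n$, but the threshold for global stability is asymptotic to $v_*/\ln n$. A linear analysis of the uniform network therefore cannot locate the critical rate.

The two bounds of Theorem 3 also coincide for many games with more actions. Examples are games solvable by iterated strict dominance and games whose largest entry is attained at a symmetric strict NE.

Some questions remain open. Theorem 2 and Theorem 1(a,b) assume a rewarding game, and outside that class our only classification is Theorem 1(c). We have not treated the ties $r_{xz}=R_x$ and $\tau=a_{ij}/k$. For dominant-action games with nonpositive entries, we have not decided which $T=0$ forests with several isolated agents are stable. Below $T_c$ we classify stable rest points, but do not claim that every trajectory converges.

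## Appendix A: Proof of the Trace Inequality

We prove Lemma 1. Degrees are at most $1/c_0$, and (7) gives $\sigma_x|F_x|\le\epsilon$. So the terms of (6) containing $F_x$ sum to $O(\epsilon|G|)$.

**Dominant-action games.** Here $s_y$ has a fixed sign and is bounded away from zero. By (7), every vertex plays the dominant action with probability $1-O(\epsilon)$. Thus $\sigma_x=O(\epsilon)$, and $u_{xy}$ is within $O(\epsilon)$ of the positive equilibrium payoff. The lemma follows from (6).

**A reduction for the other games.** Here $v\ge a_{\min}>0$. By (4) and (7),

$$
1-\beta-\frac{\kappa_x\beta s_y}{av}=1-\frac{r_{xy}}v=1-\frac{\rho_x}v+O(\epsilon).
$$

Choose any numbers $\mu_x$ with $|\mu_x|\le|\delta|\sigma_x$. Multiply this identity by $\mu_xws_y$ and sum over $y\sim x$. The result is $O(\epsilon)$, because $\sigma_x\sum_{y\sim x}ws_y=O(\epsilon)$.

Subtract these sums from (6). Up to a total error $O(\epsilon|G|)$, the term of the oriented edge $(x,y)$ becomes $w$ times

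$$
\beta s_y^2\Big(\sigma_x+\frac{\mu_x\kappa_x}{av}\Big)+\alpha(1-\beta)s_y(\sigma_x\kappa_y-\mu_x)-(1-\alpha)(1-\beta)\mu_xs_y. \tag{A1}
$$

We will find $\mu_x$, numbers $e_{xy}\ge0$ and a constant $\theta'>0$ such that:

1. $\sigma_x+\mu_x\kappa_x/(av)\ge\theta'\sigma_x$;
2. the middle term of (A1) is at least $-(1-\alpha)(1-\beta)e_{xy}-O(\epsilon)$;
3. $\Gamma:=u_{xy}u_{yx}-\mu_xs_y-\mu_ys_x-e_{xy}-e_{yx}\ge\theta'$.

Given these, each edge contributes, up to $O(\epsilon)$, at least a positive constant times

$$
(1-\alpha)(1-\beta)+\sigma_x(s_y^2+\sigma_y)+\sigma_y(s_x^2+\sigma_x).
$$

Nondegeneracy bounds $s^2+\sigma$ away from zero, which proves the lemma.

**Anti-coordination games.** Take $\mu_x=\delta\sigma_x$ and $e_{xy}=0$. Property 1 follows from $|\kappa_x|\le|a|+|\delta|$ and $v>|\delta|+\delta^2/|a|$. The middle term of (A1) equals $\alpha(1-\beta)\sigma_xs_y^2\ge0$. Finally, $\Gamma\ge a_{\min}^2-|a\delta|/2>0$.

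**Coordination games.** Rescale payoffs and relabel actions so that $a=1$ and $\delta\ge0$. Put $l=-b\in(0,1)$ and $h=1-l$. Then $s_x=p_x-l$, and (4) gives

$$
v=a_{12}+(h+\delta)l .
$$

Take

$$
\mu_x=\delta(1-p_x)\min(p_x,l).
$$

Property 1 follows from $0\le\mu_x\le\delta\sigma_x$, $\kappa_x\ge-l$ and $v>\delta l$.

For property 2, note that

$$
\sigma_x\kappa_y-\mu_x=(1-p_x)\big[\min(p_x,l)\,s_y+\max(s_x,0)\,\kappa_y\big].
$$

So the middle term of (A1) is at least $\alpha(1-\beta)(1-p_x)\max(s_x,0)\,s_y\kappa_y$. This is nonnegative unless

$$
s_x>0>s_y\quad\text{and}\quad\kappa_y>0. \tag{A2}
$$

Set $e_{xy}=0$ when (A2) fails.

When (A2) holds, $p_y<l$, so (7) gives $F_y\le\epsilon/h$. Hence some neighbor $z$ of $y$ has $s_z\le O(\epsilon)$. Since $\kappa_y>0$ and payoffs are positive,

$$
\alpha(v+\kappa_ys_x)=r_{yx}\le r_{yz}+2\epsilon\le u_{yz}+2\epsilon\le v+O(\epsilon).
$$

Thus $\alpha\kappa_ys_x\le(1-\alpha)v+O(\epsilon)$, and property 2 holds with $e_{xy}=(1-p_x)|s_y|v$.

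For property 3, assume $s_x\ge s_y$ and distinguish three cases.

*If $s_x\le0$,* both $e$'s vanish and $\Gamma\ge u_{xy}u_{yx}\ge a_{\min}^2$.

*If $s_y\ge0$,* both $e$'s vanish and $u_{xy}u_{yx}\ge(v+\delta s_y)(v+\delta s_x)$. Also $\mu_x,\mu_y\le\delta hl\le\delta v$. Hence $\Gamma\ge v^2$.

*If $s_x>0>s_y$,* then $e_{yx}=0$ and $\mu_xs_y\le0$. Write

$$
u_{xy}=a_{12}+(h+\delta)p_y+(1-p_x)|s_y|.
$$

Since $a_{11}>a_{21}>\delta$, we have

$$
u_{yx}=\Big(1-\frac{s_x}h\Big)v+\frac{s_x}h\big[p_ya_{11}+(1-p_y)a_{21}\big]\ge\frac{\delta s_x}h .
$$

Therefore $(h+\delta)p_yu_{yx}\ge\delta p_ys_x\ge\mu_ys_x$. Also $(1-p_x)|s_y|u_{yx}\ge e_{xy}$, because $u_{yx}\ge v$ under (A2). So $\Gamma\ge a_{12}u_{yx}\ge a_{\min}^2$. ∎

## Appendix B: Instability from a Low-Rank Block

We prove Lemma 3 using Landau's lemma [12, Sec. 3.9, Lemma α], in the following form. Let $g$ be analytic on $|z|\le\varrho$, with $g(0)=1$ and $|g|<e^H$, where $H>1$. Let $z_j$ be its zeros in $|z|\le\varrho/2$, with multiplicity. Then, with an absolute constant,

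$$
\frac{g'(z)}{g(z)}-\sum_j\frac1{z-z_j}=O(H/\varrho)\qquad(|z|\le\varrho/4). \tag{B1}
$$

By Jensen's formula there are at most $H/\ln2$ such zeros.

Take $\varrho$ large in terms of $C$ and $\theta$, and put $\eta=1/(2\varrho^2)$. For $|z|\le\varrho$, the inverse $(I-zE)^{-1}=(I+zE)(I-z^2E^2)^{-1}$ exists and has norm at most $2(1+C\varrho)$. Define

$$
g(z)=\frac{\det(I-z(K+E))}{\det(I-zE)}=\det\big(I-z(I-zE)^{-1}K\big).
$$

Since $K$ has rank at most $N$,

$$
|g(z)|\le[1+2C\varrho(1+C\varrho)]^N<\varrho^{3N}.
$$

The numbers $\lambda_j=1/z_j$ are eigenvalues of $K+E$, and there are $O(N\ln\varrho)$ of them. Near zero,

$$
g'(z)/g(z)=-\operatorname{Tr}K-z\,(\operatorname{Tr}K^2+2\operatorname{Tr}EK)+\cdots.
$$

The rank bound also gives $|\operatorname{Tr}EK|\le N\eta$. Apply (B1) at $z=0$, and Cauchy's estimate to its derivative. This gives

$$
\sum_j\lambda_j=O\Big(\frac{N\ln\varrho}\varrho\Big),\qquad \sum_j\lambda_j^2=\operatorname{Tr}K^2+O\Big(\frac{N\ln\varrho}{\varrho^2}\Big).
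$$

Suppose that $\operatorname{Re}\lambda_j\le\eta$ for all $j$. The first estimate and the count of zeros give $\sum_j|\operatorname{Re}\lambda_j|=O(N\ln\varrho/\varrho)$. Since $|\lambda_j|\le2C$, we have $\operatorname{Re}(\lambda_j^2)\le2C|\operatorname{Re}\lambda_j|$. The second estimate then gives $\theta N=O(N\ln\varrho/\varrho)$, which is false for large $\varrho$. ∎

## Appendix C: Global Stability of the Uniform Network

The number of actions is now arbitrary. On the convex set

$$
\Omega=\{X:\ |Q_{xy}|\le T\text{ for all }x\ne y\},
$$

all link weights are at most $e^2/(n-1)$. By (3), $\|D\Phi\|\le1/2$ on $\Omega$ when $T\ge C/n$.

Brouwer's theorem on the permutation-invariant subspace gives a fixed point with uniform links. It has $|Q_{xy}|\le M/(n-1)$. For $T\ge C/n$ it lies in $\Omega$ and is therefore locally asymptotically stable.

Fix $\tau>\max(v^\sharp,0)$. We claim that, for large $n$ and all $T\ge\tau/L$, every complete solution stays in $\Omega$.

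The claim implies (14). Indeed, $X=\overline{\Phi(X)}$ shows that the supremum distance from a complete solution to the fixed point is at most half of itself, hence zero. Since $\Phi$ is bounded, every trajectory has a nonempty compact limit set made up of complete solutions. So every trajectory converges to the fixed point.

To prove the claim, it suffices to show that all $Q_{xy}\le TL/2$ at all times. Then (9) and (8) give $|Q_{xy}|\le2M(n-1)^{-1/2}\le T$. The required bound is automatic when $T\ge2M/L$. So consider any sequence of complete solutions with $n\to\infty$ and $\tau/L\le T\le2M/L$. We show that $Q_{xy}\to0$ uniformly in agents and time.

**An entropy estimate.** Put

$$
H_x=\sum_yc_{xy}\ln[(n-1)c_{xy}],\qquad \nu_x=\overline{\textstyle\sum_yw_{xy}\mathbf p_y},\qquad |\nu_x|=\sum_j\nu_x^j .
$$

Then $q_x^i=(A\nu_x)_i$. We differentiate the log-partition functions, a standard device in the study of no-regret properties of smooth fictitious play [13]. For $V_x=T\ln[Z_x/(n-1)]$ and $U_x=T\ln\sum_ie^{q_x^i/T}$, Eq. (2) gives

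$$
\dot V_x+V_x=R_x-TH_x,\qquad \dot U_x+U_x=R_x-T\sum_ip_x^i\ln p_x^i\ge R_x.
$$

Hence $T\bar H_x\le U_x-V_x$. Lemma 2 gives $V_x\ge-T\ln2$, so

$$
T\bar H_x\le\max_i(A\nu_x)_i+T\ln(2m). \tag{C1}
$$

For numbers $\phi_y\in[0,1]$, convexity gives $e^{L\phi_y}\le1+(n-1)\phi_y$. The Gibbs variational inequality then yields

$$
L\sum_yc_{xy}\phi_y\le H_x+\ln\Big(\frac1{n-1}\sum_ye^{L\phi_y}\Big)\le H_x+\ln\Big(1+\sum_y\phi_y\Big). \tag{C2}
$$

Take $\phi_y=c_{yx}$, use Lemma 2, and average in time. Since $T\ln L\to0$, (C1) gives, uniformly,

$$
\tau|\nu_x|\le\max_i(A\nu_x)_i+o(1). \tag{C3}
$$

**Elimination of actions.** Let $S$ be the set of actions $j$ with $\limsup_n\sup_{x,t}\nu_x^j(t)>0$. Suppose $j\in S$. After passing to a subsequence and shifting time, some agent $x$ has $\nu_x^j(0)\ge\eta$ for a fixed $\eta>0$. Choose $t_0$ with $e^{-t_0}\le\eta/4$.

If $Q_{yx}>\tau/2$ at some time in $[-t_0,0]$, then (8) gives $\bar c_{xy}(0)\ge e^{-t_0}\tau/(2M)$. Only a bounded number of agents $y$ have this property. By (9), all other agents together contribute at most $\eta/4+o(1)$ to $\nu_x^j(0)$. Hence some $y$ satisfies

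$$
\overline{w_{xy}p_y^j}(0)\ge2\eta'
$$

with $\eta'>0$ independent of $n$.

Let $t\le0$ be the last time at which $p_y^j(t)\ge\eta'$. Such a time exists by the last inequality. The interval $(t,0]$ contributes at most $\eta'$ to the average, so

$$
|\nu_y(t)|\ge\bar w_{xy}(t)\ge\eta'.
$$

Moreover, $p_y^j(t)\ge\eta'$ implies

$$
(A\nu_y(t))_j\ge\max_i(A\nu_y(t))_i-T\ln(1/\eta').
$$

Take a subsequential limit of $\nu_y(t)/|\nu_y(t)|$. By the definition of $S$, it is a distribution on $S$. Action $j$ is a best reply to it, and by (C3) earns at least $\tau$.

This holds for every $j\in S$. Since $\tau>v^\sharp$, the set $S$ must be empty.

Thus $\nu_x\to0$ uniformly, and (C1) gives $T\bar H_x\to0$. Taking $\phi$ in (C2) to be the indicator of one agent gives $\tau\bar c_{xy}\le T\bar H_x+T\ln2\to0$. By (8), $Q_{xy}\to0$ uniformly, which proves the claim. ∎
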